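# Identifying Concepts from Sparse Shifts by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A direction learned from the activations of a large language model (LLM) is most useful for steering when it changes a single concept. Joshi et al. (2025) guarantee this for sparse shift autoencoders (SSAEs), which recover concept directions up to permutation and scaling. Their proof establishes linear identifiability, computes the expected sparsity of every learned coordinate, and matches learned to true coordinates through a determinant expansion. We give a short, self-contained proof that bypasses these three stages. A dimension count shows that, almost surely, a code has at least as many active coordinates as there are changing concepts. The sparsity budget makes this bound tight, and intersecting the resulting subspaces, as in classical dictionary learning, isolates each concept. The same argument handles bias terms and identifies the decoder even when the encoder is nonlinear.

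## 1 Introduction

Steering an LLM means adding a vector to its activations in order to change one property of its output. When such vectors are learned without labels, one needs a reason to believe that they do not mix several properties. Identifiability results supply that reason.

Joshi et al. (2025) prove such a result for SSAEs, which autoencode differences between embeddings under a budget on the average number of active latents. Their main theorem says that every optimal SSAE recovers the concepts that vary in the data, up to order and scale. The simplest proof we know of is theirs, which combines a linear identifiability result with an argument of Lachapelle et al. (2023).

That proof compares learned and true sparsity *coordinate by coordinate*. It must therefore relate the two coordinate systems by a matrix, and pair up their coordinates, before it can use the budget. We compare sparsity *sample by sample*. The quantities being compared are then dimensions of nested subspaces, so no pairing is needed. The permutation appears only at the end, through an intersection step borrowed from dictionary learning (Section 5).

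Our contributions are: 1) a simpler proof of the full theorem, given in Appendix A.1 and relying on no cited result; 2) coverage of the biases in the SSAE architecture, which the original proof omits; 3) recovery of the decoder, by the same proof, for an arbitrary measurable encoder.

## 2 Problem formulation

We use the setting of Joshi et al. (2025). A concept vector $\mathbf c\in\mathbb R^{d_c}$ produces a text $\mathbf x=g(\mathbf c)$, whose embedding is $\mathbf z=f(\mathbf x)\in\mathbb R^{d_z}$. Texts come in pairs $(\mathbf x,\tilde{\mathbf x})$. The embedding shift $\boldsymbol\delta^z=\tilde{\mathbf z}-\mathbf z$ is observed, while the concept shift $\boldsymbol\delta^c=\tilde{\mathbf c}-\mathbf c$ is hidden.

**Main goal.** From the distribution of $\boldsymbol\delta^z$, recover the direction in which each varying concept moves the embedding.

**Key idea.** Suppose that there are three concepts and that each pair changes two of them. The shifts then lie on three planes. A code with fewer than two active coordinates decodes to a point on one of three lines, and the data almost surely avoid those lines. So the encoder cannot save on some samples in order to spend more on others. With an average budget of two, it must use exactly two coordinates almost every time. Each data plane is therefore a coordinate plane of the decoder. The lines where the planes meet are both the concept directions and the decoder's axes.

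## 3 Sparse Shift Autoencoders (SSAEs)

Each pair comes with an unobserved random set $S\subseteq[d_c]$ of changing concepts, and $\boldsymbol\delta^c$ vanishes outside $S$ almost surely. Let
$$\mathcal S=\{s:\mathbb P(S=s)>0\},\qquad V=\bigcup_{s\in\mathcal S}s .$$
We label the concepts so that $V=[m]=\{1,\dots,m\}$, with $m\ge1$.

**Assumption 1 (Linear representation hypothesis).** There is a matrix $\mathbf A$ with $f(g(\mathbf c))=\mathbf A\mathbf c$ for every concept vector $\mathbf c$.

Let $\mathbf A_V$ consist of the first $m$ columns $\mathbf a_1,\dots,\mathbf a_m$ of $\mathbf A$. Then $\boldsymbol\delta^z=\mathbf A_V\boldsymbol\delta^c_V$ almost surely.

An SSAE has an encoder $r:\mathbb R^{d_z}\to\mathbb R^m$ and a decoder $q:\mathbb R^m\to\mathbb R^{d_z}$, chosen to solve
$$\min_{r,q}\ \mathbb E\|\boldsymbol\delta^z-q(r(\boldsymbol\delta^z))\|_2^2\quad\text{subject to}\quad\mathbb E\|r(\boldsymbol\delta^z)\|_0\le\beta. \tag{1}$$
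Here $\|\cdot\|_0$ counts nonzero entries. Joshi et al. define $r$ and $q$ as affine maps and take them to be linear in their proof. We treat both readings.

## 4 Identifiability analysis

We need two more of the original assumptions.

**Assumption 2 (Injectivity).** The vectors $\mathbf a_1,\dots,\mathbf a_m$ are linearly independent.

**Assumption 3 (Diversity of shifts).**

(a) For each $j\in V$, the sets in $\mathcal S$ that omit $j$ have union $V\setminus\{j\}$.

(b) For each $s\in\mathcal S$, given $S=s$, the vector $\boldsymbol\delta^c_s$ has a Lebesgue density on $\mathbb R^{|s|}$.

Part (a) says that whenever $j\ne k$, some set in $\mathcal S$ contains $k$ and omits $j$. Equivalently,
$$\bigcap_{s\in\mathcal S:\ k\in s}s=\{k\}\qquad\text{for every }k\in V. \tag{2}$$

**Proposition 1 (Identifiability up to permutation; Joshi et al., 2025).** *Let Assumptions 1–3 hold and set $\beta=\mathbb E\|\boldsymbol\delta^c_V\|_0$. Let $(\hat r,\hat q)$ solve (1) over linear maps, or over affine maps provided that $\mathcal S\ne\{\{1\}\}$. Then, for some invertible diagonal matrix $\mathbf D$ and permutation matrix $\mathbf P$,*
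$$\hat q=\mathbf A_V\mathbf D\mathbf P,\qquad \hat r(\mathbf z)=\mathbf P^\top\mathbf D^{-1}\mathbf A_V^+\mathbf z\quad\text{for all }\mathbf z\in\operatorname{Im}(\mathbf A_V),$$
*where $\mathbf A_V^+$ is the pseudo-inverse.*

The linear case is the theorem that Joshi et al. prove. They also assume that the support of $\boldsymbol\delta^c_V$ spans $\mathbb R^m$, which is redundant and is not used here. In the affine case we exclude only the situation of a single concept that changes in every pair, where the conclusion is false (Appendix A.3).

**Proof sketch.** Let $T$ be the set of active coordinates of the code. Reconstruction is exact, so the shift lies both in the true subspace $U_S$ indexed by $S$ and in the decoder subspace $W_T$ indexed by $T$. Because the shift has a density on $U_S$, almost surely $U_S\subseteq W_T$, and hence $|S|\le|T|$. The budget gives the reverse inequality on average, so $U_S=W_T$. By (2), intersecting these equalities shows that each concept line is a decoder axis. Appendix A.1 gives the complete proof.

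**What the proof removes.** The existing proof has three stages that ours bypasses.

1. It proves a separate proposition giving an invertible matrix $\mathbf M$ with $\hat r(\boldsymbol\delta^z)=\mathbf M\boldsymbol\delta^c_V$. We never construct this matrix. We only note, after using the budget, that the decoder is injective.
2. It introduces the support $N_j$ of each row of $\mathbf M$ and derives the formula $\mathbb E\|\mathbf M\boldsymbol\delta^c_V\|_0=\sum_j\mathbb P(S\cap N_j\ne\emptyset)$. We evaluate no expectation.
3. It imports a lemma, a consequence of the Leibniz determinant formula, that some permutation passes only through nonzero entries of $\mathbf M$. It then reorders the sum along that permutation and compares terms. We use only that a subspace has no larger dimension than one containing it, with equality only if they coincide.

Our identification of the decoder never inspects the form of the encoder, and the density serves only to rule out proper subspaces. This gives two variants, checked in Appendix A.2.

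**Corollary 2.**

(i) *Keep the hypotheses of Proposition 1, but let the encoder in (1) range over all measurable maps. Then $\hat q=\mathbf A_V\mathbf D\mathbf P$ still holds, and $\hat r(\boldsymbol\delta^z)=\mathbf P^\top\mathbf D^{-1}\boldsymbol\delta^c_V$ almost surely.*

(ii) *For linear maps, Proposition 1 remains true if Assumption 3(b) is replaced by the condition that $\mathbb P(\mathbf v^\top\boldsymbol\delta^c_s=0\mid S=s)=0$ for all $s\in\mathcal S$ and all nonzero $\mathbf v\in\mathbb R^{|s|}$.*

The condition in (ii) is the weaker hypothesis of Lachapelle et al. (2023), which Joshi et al. note is also sufficient. The simpler proof therefore loses no generality.

**Extracting steering vectors.** Each column of $\hat q$ equals $\lambda\mathbf a_k$ for some $\lambda\ne0$, and each $k\in V$ occurs exactly once. Adding that column to $\mathbf z=\mathbf A\mathbf c$ gives $\mathbf A(\mathbf c+\lambda\mathbf e_k)$, in which only concept $k$ has moved.

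## 5 Related work

**Causal representation learning.** Assumption 3(a) and the coordinate-matching proof come from Lachapelle et al. (2023). Their argument is reused or adapted by Fumero et al. (2023), Xu et al. (2024) and Joshi et al. (2025). We keep two elementary observations from this line of work. The ground truth is feasible, so every optimum has zero loss. An inequality that holds term by term, and is reversed on average, must be an equality.

**Sparse coding and dictionary learning.** The strategy of recovering the subspaces that carry the data, and then intersecting them, is classical. It goes back at least to Georgiev et al. (2005) and Aharon et al. (2006), and is developed by Hillar and Sommer (2015) and Cohen and Gillis (2019).

Two papers are closest to our argument. Garfinkle and Hillar (2019) call (2) the *singleton intersection property*. They prove recovery from finite noisy samples, also when the total number of nonzero coefficients is minimized, for regular families of supports of one common size. Peng et al. (2026) assume densities and pairwise separation of features, approximately match true and learned spans, and then intersect them. Their true supports also have a common size, and their learned dictionaries satisfy a lower restricted isometry condition.

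Both papers address noisy or approximate, overcomplete problems that we do not consider. As stated, their results do not cover supports of arbitrary sizes under a budget that holds only in expectation. What we add is the observation that, for SSAEs, one dimension count turns this budget into exact equality of subspaces. The classical intersection step then finishes the proof.

## 6 Conclusion

Identifiability of SSAEs follows from a dimension count and an intersection. Like the original theorem, the proof concerns exact population optima of the $\ell_0$ problem at the correct budget. It makes no claim about noise, finite samples or the $\ell_1$ relaxation used in training.

## Impact Statement

This work makes an existing guarantee easier to verify. It provides no evidence that the assumptions hold for any particular LLM.

## A Theory

### A.1 Proof of Proposition 1 (permutation identifiability)

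For $I\subseteq[m]$, put
$$U_I=\operatorname{span}\{\mathbf a_i:i\in I\},\qquad W_I=\hat q\big(\operatorname{span}\{\mathbf e_i:i\in I\}\big).$$
Given $S=s$, the shift $\boldsymbol\delta^z$ has a density on $U_s$, by Assumptions 2 and 3(b). Proper affine subspaces of $U_s$ have measure zero. So for every $s\in\mathcal S$ and every affine subspace $F\subseteq\mathbb R^{d_z}$,
$$\mathbb P(\boldsymbol\delta^z\in F\mid S=s)>0\quad\Longrightarrow\quad U_s\subseteq F. \tag{3}$$
(For $s=\emptyset$ this is immediate, since $\boldsymbol\delta^z=\mathbf 0$.)

**Counting dimensions.** The pair $(\mathbf A_V^+,\mathbf A_V)$ is feasible and has zero loss, so $\hat q(\hat r(\boldsymbol\delta^z))=\boldsymbol\delta^z$ almost surely. Let $T$ be the set of nonzero coordinates of $\hat r(\boldsymbol\delta^z)$. Then $\boldsymbol\delta^z\in W_T$ almost surely.

Let $(s,t)$ range over the finitely many values that $(S,T)$ takes with positive probability. Every $s\in\mathcal S$ occurs in such a pair. By (3), $U_s\subseteq W_t$, and therefore
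$$|s|=\dim U_s\le\dim W_t\le|t|.$$
But $\mathbb E|T|\le\beta\le\mathbb E|S|$. So equality holds throughout for every pair, and
$$U_s=W_t. \tag{4}$$

**Intersecting.** By (4), the image of $\hat q$ contains $\mathbf 0,\mathbf a_1,\dots,\mathbf a_m$. It thus has dimension $m$, so $\hat q$ is injective. Injective maps preserve intersections, which gives $U_I\cap U_J=U_{I\cap J}$ and $W_I\cap W_J=W_{I\cap J}$.

Fix $k$ and intersect (4) over all pairs with $k\in s$. By (2), the left side becomes the line $\mathbb R\mathbf a_k$. The right side becomes some $W_J$, and comparing dimensions gives $|J|=1$. Writing $J=\{\sigma(k)\}$, we have
$$\mathbb R\mathbf a_k=\hat q(\mathbb R\mathbf e_{\sigma(k)}). \tag{5}$$
These $m$ lines are distinct, so $\sigma$ is a permutation.

**Reading off the maps.** If biases are allowed, no concept belongs to every $s\in\mathcal S$. This follows from Assumption 3(a) when $m\ge2$, and from $\mathcal S\ne\{\{1\}\}$ when $m=1$. Since $\hat q(\mathbf 0)$ lies in every $W_t$, (4) gives $\hat q(\mathbf 0)\in\bigcap_{s\in\mathcal S}U_s=\{\mathbf 0\}$.

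So $\hat q$ is linear in both cases, and (5) says that $\hat q(\mathbf e_{\sigma(k)})=\lambda_k\mathbf a_k$ with $\lambda_k\ne0$. That is, $\hat q=\mathbf A_V\mathbf D\mathbf P$, where $\mathbf D=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $\mathbf P\mathbf e_{\sigma(k)}=\mathbf e_k$.

Finally, the solutions of $\mathbf A_V\mathbf D\mathbf P\,\hat r(\mathbf z)=\mathbf z$ form an affine subspace that contains $\boldsymbol\delta^z$ almost surely. By (3) it contains every $U_s$ with $s\in\mathcal S$, and hence all of $\operatorname{Im}(\mathbf A_V)$. Multiplying the equation by $\mathbf P^\top\mathbf D^{-1}\mathbf A_V^+$ gives the formula for $\hat r$. ∎

### A.2 Proof of Corollary 2

(i) Only the last paragraph of Appendix A.1 uses that $\hat r$ is affine, so $\hat q=\mathbf A_V\mathbf D\mathbf P$ as before. Zero loss gives $\mathbf A_V\mathbf D\mathbf P\,\hat r(\boldsymbol\delta^z)=\mathbf A_V\boldsymbol\delta^c_V$ almost surely. Multiply by $\mathbf P^\top\mathbf D^{-1}\mathbf A_V^+$.

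(ii) Assumption 3(b) enters only through (3). For linear maps, (3) is applied only to linear subspaces $F$. If such an $F$ does not contain $U_s$, then $\{\mathbf u\in\mathbb R^{|s|}:\sum_{i\in s}u_i\mathbf a_i\in F\}$ lies in a hyperplane through the origin. The weaker condition then gives $\mathbb P(\boldsymbol\delta^z\in F\mid S=s)=0$, as required. ∎

### A.3 The excluded affine case

If $\mathcal S=\{\{1\}\}$, then $m=\beta=1$ and every encoder meets the budget. The affine maps $r(\mathbf z)=\mathbf A_V^+\mathbf z+1$ and $q(y)=(y-1)\mathbf a_1$ have zero loss, so they solve (1). Since $q(0)\ne\mathbf 0$, this decoder is not of the form $\mathbf A_V\mathbf D\mathbf P$. The exclusion in Proposition 1 is therefore necessary.
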